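# Minimal Preview for Exact Deflection Compensation in Linearized Redundant Flexible Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how far ahead a serial flexible manipulator must know its tip reference in order to follow it exactly with bounded deformation. The arm is a planar chain of $n$ undamped Euler–Bernoulli links, each of constant section. It is linearized about the straight posture and has a torque at every joint and a free, unloaded tip. No modes are truncated. The threshold preview $\tau_*$ is shown to equal the exponential rate at which the unstable zeros of the $n$ sub-arms cluster. Above the threshold, an explicit generator tracks every reference with five bounded derivatives. Below it, and always at zero preview, no controller does so. With at least two joints, $\tau_*=0$ for almost every length of the last link. With two links, every value in $[0,\infty]$ occurs for a dense set of lengths. For almost every two-link arm, the least worst-case size of the motion under preview $\tau\to0$ is $\exp[((\lambda_1+2\lambda_2)^2+o(1))/(8\tau)]$, where $\lambda_i=l_i(\rho_iA_i/E_iI_i)^{1/4}$. Two identical links are an exception, with exponent $\lambda_1^2/\tau$ in place of $9\lambda_1^2/(8\tau)$.

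**Index Terms**—Flexible Manipulator, PDE Control, Kinematic Redundancy, Preview, Stable Inversion.

## I. Introduction

The tip of a flexible manipulator is not where rigid kinematics places it. Yaqubi and Mattila [1] address this for an untruncated $n$-link arm by subtracting the measured deflection from the target. The corrected target passes through inverse kinematics, with a pseudoinverse resolving any redundancy, and yields a reference twist for each link. Related flexibility-aware kinematics is developed in [2]. The deformation analysis of [1] takes these reference twists to be bounded. This raises the question studied here: *can any rule for generating them compensate the deflection exactly while the motion stays bounded, and do the redundant joints help?*

For one joint the difficulty is classical, since the tip is a non-minimum-phase output [3], [4]. Stable inversion achieves exact tracking by using the entire future of the reference [5], [6], and a finite preview leaves an error governed by the zeros [7]. For finite-dimensional plants, an additional actuator can remove the unstable zeros and permit exact causal inversion [8]. Truncated models thus suggest that a redundant arm needs no preview. The PDE will be shown to behave differently.

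At the PDE level, flatness provides beam motions planned through Gevrey functions [9], [10]. Exact output tracking has been analyzed for the wave equation [11] and the heat equation [12]. The preview required by a redundant chain of beams appears not to have been determined. The closest ideas come from null controllability. Dolecki [13] found a minimal time for the heat equation that depends on the arithmetic of the sensor position, and [14] relates such times to clustering of eigenvalues. The interpolation used below is a form of the moment method [15], and costs of order $e^{C/\tau}$ are familiar for fast controls [16]. In the present problem the plant is conservative, and its zeros play the part of the parabolic eigenvalues.

Four results are obtained, all for the linearized free-tip model of Assumption 1. First, tracking of all references is proven impossible at zero preview and below an explicit threshold. Second, a generator is constructed for every preview above that threshold. Third, the threshold is shown to vanish for almost every redundant arm, and yet to take every value among two-link arms. Fourth, the exact exponential cost of short preview is found for almost every two-link arm and for two identical links.

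## II. Problem Statement and Notation

**Assumption 1.** The arm is planar, undamped and linearized about its straight rest posture, without gravity. Link $i$ is an Euler–Bernoulli beam of length $l_i$, with constant mass per length $\mu_i=\rho_iA_i$ and stiffness $\sigma_i=E_iI_i$. The only inputs are torques at $n$ massless revolute joints. The tip is free and carries no payload.

Link $i$ occupies $(x_{i-1},x_i)$, where $x_0=0$ and $x_n=L$. Set

$$\gamma_i=(\mu_i/\sigma_i)^{1/4},\qquad \lambda_i=\gamma_il_i,\qquad \Lambda=\lambda_1+\dots+\lambda_n .$$

The corresponding step functions are written $\mu,\sigma,\gamma$, and $\Lambda(x,\bar x)=|\int_x^{\bar x}\gamma|$.

The total transverse displacement $w(x,t)$ and the moment $M=\sigma w''$ satisfy

$$\mu\ddot w+M''=0,\qquad w(0)=M(L)=M'(L)=0, \tag{1}$$

with $w,M,M'$ continuous. The torque at $x_j$ is $-M(x_j)$. The slope may jump at the joints, and

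$$\alpha_j=w'(x_j^+)-w'(x_j^-)\quad(1\le j<n),\qquad \alpha_n=-w'(L).$$

Let $\mathcal H$ consist of the continuous functions that vanish at $0$ and are $H^2$ on each link, with the linkwise $H^2$ norm. This norm measures both joint angles and deformation. A *bounded motion* is a function $w\in L^\infty(\mathbb R;\mathcal H)$, of norm $\|w\|$, such that

$$\frac{d^2}{dt^2}\int_0^L\mu wv\,dx+\int_0^L\sigma w''v''\,dx=0 \tag{2}$$

in distributions, for all $v\in H^2(0,L)$ with $v(0)=v'(0)=0$. Here $w''$ is taken linkwise. These virtual displacements turn no joint, so (2) allows arbitrary torques.

A *reference* is a function $y\in C^5(\mathbb R)$ that vanishes for $t\le0$ and has $\|y\|=\max_{0\le k\le5}\sup|y^{(k)}|<\infty$. A bounded motion *tracks $y$ with preview $\tau\ge0$* if

$$w(L,\cdot)=y,\qquad w=0\ \text{ for }t<-\tau .$$

The second condition holds under any controller, linear or not, that sees $y$ only up to time $t+\tau$ and keeps the arm at rest for the zero reference. The *cost* is

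$$\mathcal C(\tau)=\sup_{\|y\|\le1}\ \inf\{\|w\|:\ w\text{ tracks }y\text{ with preview }\tau\}.$$

Throughout, $s$ is the Laplace variable, $\kappa=\sqrt{s/2}$ and $b=\max(1,|s|)^{1/2}$. Positive constants $C,c$ may depend on the arm, but not on $s$ or $\tau$.

## III. Laplace-Domain PDE Model

Within a link, the transform of $\mathbf Z=(w,w',M,M')^\top$ obeys

$$\mathbf Z'=\begin{bmatrix}0&1&0&0\\0&0&1/\sigma&0\\0&0&0&1\\-\mu s^2&0&0&0\end{bmatrix}\mathbf Z. \tag{3}$$

Let $\mathbf T(x,\bar x)$ be the transition matrix of (3) on $[0,L]$, and define

$$(\phi,\phi',m,m')^\top=\mathbf T(x,0)\mathbf e_4,\qquad m_j(s)=m(x_j,s),\qquad p(s)=m'(L,s).$$

For any solution of (3), the quantity $wm'-w'm+M\phi'-M'\phi$ is independent of $x$. Hence

$$T_{11}(0,L)=p,\qquad T_{12}(0,x_j)=-m_j. \tag{4}$$

Let $\mathcal Z_j$ be the set of positive zeros of $m_j$. By (4), these are the unstable zeros of the $j$th *sub-arm*, which is cut after link $j$, has its interior joints locked, and has its free tip as output.

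On the first link, $m=F(\gamma_1\kappa x)/(2\gamma_1\kappa)$, where

$$F(\xi)=\sinh\xi\cos\xi+\cosh\xi\sin\xi=\frac{e^{\xi}\sin(\xi+\frac\pi4)-e^{-\xi}\cos(\xi+\frac\pi4)}{\sqrt2}. \tag{5}$$

The positive zeros of $F$ solve $\tan\xi=-\tanh\xi$, and are

$$\xi_\nu=(\nu-\tfrac14)\pi+\epsilon_\nu,\qquad 0<\epsilon_\nu<e^{-2\xi_\nu}<0.01,\qquad \nu\ge1. \tag{6}$$

**Lemma 1.** Let $\mathbf D=\operatorname{diag}(1,b,b^2,b^3)$ and $\tilde{\mathbf T}=\mathbf D^{-1}\mathbf T\mathbf D$. Put $h(s)=\max\{\operatorname{Re}\beta:\beta^4=-s^2\}$, so that $h\le b$, and $h=\kappa$ for $s>0$. Then

$$\|\tilde{\mathbf T}(x,\bar x)\|\le Ce^{\Lambda(x,\bar x)h(s)},\qquad \|{\wedge^2}\tilde{\mathbf T}(x,\bar x)\|\le Ce^{\Lambda(x,\bar x)\sqrt{|s|+|\operatorname{Re}s|}},$$

where $\wedge^2$ denotes the second exterior power.

*Proof.* Only $|s|\ge1$ needs attention. On link $i$, a further conjugation by $\operatorname{diag}(1,\gamma_i,\sigma_i\gamma_i^2,\sigma_i\gamma_i^3)$ turns the matrix in (3) into $b\gamma_i$ times a unitary cyclic matrix. The result is normal, with eigenvalues $\gamma_i\beta$. A sum of two distinct roots $\beta$ has real part at most $|\operatorname{Re}\beta|+|\operatorname{Im}\beta|=\sqrt{|s|+|\operatorname{Re}s|}$. Multiplying over the links gives both bounds. ∎

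**Lemma 2.** Each $\mathcal Z_j$ is infinite, $\sum_{\zeta\in\mathcal Z_j}\zeta^{-1}<\infty$, and

$$m_j(s)=x_j\prod_{\zeta\in\mathcal Z_j}(1-s^2/\zeta^2), \tag{7}$$

with all zeros simple. With $\delta_j(s)=\min\{1,\operatorname{dist}(s,\pm\mathcal Z_j)\}$, for all complex $s$,

$$e^{-Cb}\delta_j\le|m_j|\le e^{Cb}\delta_j,\qquad |p/m_n|\le Cb^8/\delta_n. \tag{8}$$

With $\eta=\frac12\min(\{1\}\cup\mathcal Z_1\cup\dots\cup\mathcal Z_n)$,

$$|m_n(s)|\ge c\,b^{-1}e^{\Lambda b}\qquad\text{for }\operatorname{Re}s=\pm\eta. \tag{9}$$

*Proof.* Reality of the zeros is a property of the type studied in oscillation theory [17]. A direct argument is given because it also yields (8).

Put $z=-s^2$ and suppose $0<\arg z<\pi$. Let $\mathcal K$ be the set of $\mathbf u\in(\mathbb C\setminus\{0\})^4$ whose arguments can be chosen with

$$\theta_1\le\theta_2\le\theta_3\le\theta_4\le\theta_1+\arg z .$$

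Two nonzero numbers whose arguments differ by less than $\pi$ have a nonzero sum with intermediate argument. Thus $\mathcal K$ is preserved by the shears $u_i\mapsto u_i+cu_{i+1}$ for $i\le3$ and $u_4\mapsto u_4+czu_1$, where $c\ge0$.

By the Lie product formula, $\mathbf T(x_j,0)$ is a limit of products of such shears. Since $\mathbf e_4\in\overline{\mathcal K}$, the vector $\mathbf u=\mathbf T(x_j,0)\mathbf e_4$ lies in $\overline{\mathcal K}$. Therefore $u_4/u_3$, $-u_2/u_3$ and $-u_1/u_3$ are real meromorphic functions of $z$ with nonnegative imaginary part in the upper half-plane. Every such function has the representation [18]

$$c_0+c_1z+\sum_kr_k\Big(\frac1{z_k-z}-\frac{z_k}{1+z_k^2}\Big),\qquad z_k\in\mathbb R,\quad r_k>0,\quad \sum_k\frac{r_k}{1+z_k^2}<\infty .$$

As $\mathbf u\ne0$, a zero of $u_3=m_j$ is a pole of the same order of one of the three ratios. It is therefore real and simple in $z$.

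Picard iteration shows that all Taylor coefficients of $m_j$ in $z$ are positive. Its zeros in $z$ are thus negative, and it is not a polynomial. By Lemma 1 its order in $z$ is at most $1/4$. Hadamard's theorem gives (7) and the assertions on $\mathcal Z_j$.

The representation bounds each ratio by $C(1+|z|)^2/\min\{1,\inf_k|z-z_k|\}\le Cb^8/\delta_j$. Also $\|\mathbf u\|\ge e^{-Cb}$, because $\mathbf T(0,x_j)\mathbf u=\mathbf e_4$. This proves the lower bound and the bound on $p/m_n$ in (8). The upper bound follows from Lemma 1 and Cauchy's estimate.

For $s=i\omega$ with $|\omega|\ge1$, the cyclic matrix in Lemma 1 is a permutation matrix. Every entry of $\tilde{\mathbf T}(x_i,x_{i-1})$ is then at least $ce^{\lambda_ib}$, so $m_n(i\omega)\ge cb^{-1}e^{\Lambda b}$. The same holds for $|\omega|\le1$ by (7). Finally, for $s=\pm\eta+i\omega$,

$$|1-s^2/\zeta^2|\ge(1+\omega^2/\zeta^2)(1-\eta^2/\zeta^2).$$

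Hence $|m_n(s)|\ge m_n(i\omega)m_n(\eta)/L$, which gives (9). ∎

**Lemma 3.** If $w$ tracks $y$ with preview $\tau$, then for $\operatorname{Re}s>0$ the bilateral Laplace transforms satisfy

$$p\hat y+\sum_{j=1}^nm_j\hat\alpha_j=0,\qquad |\hat\alpha_j|\le C\|\hat w\|_{\mathcal H}\le C\|w\|\frac{e^{\tau\operatorname{Re}s}}{\operatorname{Re}s}. \tag{10}$$

*Proof.* The bound is immediate. Transforming (2) and taking $v=\phi$ gives $\int(m\hat w''-m''\hat w)\,dx=0$. Integration by parts on each link gives the identity. ∎

## IV. Minimal Preview for Exact Compensation

The clustering of the sub-arm zeros is measured by

$$d(s)=\max_{1\le j\le n}\operatorname{dist}(s,\mathcal Z_j),\qquad s>0.$$

Set $\tau_*=\infty$ if the sets $\mathcal Z_j$ have a common point, as they do when $n=1$. Otherwise set

$$\tau_*=\limsup_{s\to\infty}\frac1s\log\frac1{d(s)}\in[0,\infty]. \tag{11}$$

### A. Obstruction below the threshold

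**Theorem 1.** Under Assumption 1:

(a) If $0\le\tau<\tau_*$, no reference $y\ge0$ with $0\in\operatorname{supp}y$ can be tracked with preview $\tau$.

(b) For every arm, the reference $y_0(t)=t^6e^{-t}$, $t\ge0$, cannot be tracked with zero preview. Moreover, $\liminf_{\tau\to0}\tau\log\mathcal C(\tau)\ge\lambda_n^2/8$.

*Proof.* (a) For $s>0$, integration of $(m\phi'-m'\phi)'$ gives

$$m_n\phi'(L)-p\,\phi(L)=\int_0^L\big(m^2/\sigma+\mu s^2\phi^2\big)dx>0. \tag{12}$$

Thus $p$ and $m_n$ have no common positive zero. Since $m\ge x/2$ for $x\le c/b$, Lemma 1 and (12) also give $|p|+|m_n|\ge e^{-Cb}$.

Suppose $w$ tracks $y$. The hypotheses imply $\hat y(s)>0$ for $s>0$, and $\hat y(s)\ge e^{-o(s)}$ as $s\to\infty$. A common zero of the $m_j$ would therefore contradict (10). For large $s$, (10) and (8) give

$$e^{-Cb}\hat y\le(|p|+|m_n|)\hat y\le C\|w\|e^{\tau s}\max_j|m_j|\le \|w\|e^{\tau s+Cb}d(s).$$

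Hence $\tau_*\le\tau$.

(b) On the last link, (2) gives (3) with $\hat M(L)=\hat M'(L)=0$. With $\xi=\lambda_n\kappa$, it follows that

$$\hat w(x_{n-1},s)=\cosh\xi\cos\xi\;\hat y_0+\frac{F(\xi)}{2\gamma_n\kappa}\hat\alpha_n,\qquad \hat y_0=\frac{720}{(1+s)^7}.$$

At $\xi=\xi_\nu$ the second term vanishes and $|\cos\xi|\ge1/\sqrt2$. Therefore

$$\|w\|\ge c\,\kappa^{-12}e^{\lambda_n\kappa-2\tau\kappa^2},\qquad \kappa=\xi_\nu/\lambda_n .$$

For $\tau=0$ the right side is unbounded in $\nu$. For small $\tau>0$, choose $\kappa=\lambda_n/(4\tau)+O(1)$. ∎

### B. Reference generation above the threshold

**Theorem 2.** Under Assumption 1, let $\tau>\tau_*$. There is a real kernel $\mathbf k(x,t)$, zero for $t\le-\tau$ and exponentially decaying in $t$, such that

$$\mathbf Z(x,\cdot)=\mathbf k(x,\cdot)*(1+\partial_t)^5y \tag{13}$$

solves (1) and tracks every reference $y$ with preview $\tau$. The field $\mathbf Z$ and its first two time derivatives are uniformly bounded by a multiple of $\|y\|$. In particular, so are the joint angles, twists and torques.

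*Proof.*

*Cancellation of the unstable zeros.* For each $\zeta\in\mathcal Z_n$, choose $j(\zeta)<n$ attaining $d(\zeta)>0$. Put $\Phi(s)=e^{\Lambda\sqrt{2(s+1)}}$ and

$$c_\zeta=-\frac{p(\zeta)\,\Phi(\zeta)\,e^{-\tau\zeta}}{\partial_sm_n(\zeta)\;m_{j(\zeta)}(\zeta)},\qquad R_j(s)=\sum_{j(\zeta)=j}\frac{c_\zeta}{s-\zeta}. \tag{14}$$

By (8), $|p/\partial_sm_n|\le Cb^8$ at $\zeta$, and

$$|c_\zeta|\le e^{Cb-\tau\zeta}/\min\{1,d(\zeta)\}. \tag{15}$$

Since $\tau>\tau_*$, the series $\sum|c_\zeta|$ converges. Define

$$Q_j=e^{\tau s}\frac{m_nR_j}{\Phi}\quad(j<n),\qquad Q_n=-\frac{p+\sum_{j<n}m_jQ_j}{m_n}.$$

The zeros of $m_n$ cancel the poles of $R_j$. By (14), the numerator of $Q_n$ vanishes on $\mathcal Z_n$. All $Q_j$ are therefore analytic for $\operatorname{Re}s>-2\eta$.

Let $\mathbf f_0=\mathbf T(x,L)\mathbf e_1$ and $\mathbf f_j=\mathbf T(x,x_j)\mathbf e_2$ for $j\ge1$, and set

$$\mathbf K(x,s)=\mathbf f_0-\sum_{j:\,x_j>x}Q_j\mathbf f_j .$$

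This solves (3) on each link, and only its slope component jumps. Its limit at $L$ is $(1,-Q_n,0,0)^\top$. By (4), its first component at $0$ is $p+\sum_jm_jQ_j=0$.

*Bound on the line $\operatorname{Re}s=-\eta$.* Eliminating $Q_n$ gives $\mathbf K=\mathbf G_0+\sum_{j<n}Q_j\mathbf G_j$, where

$$\mathbf G_0=\mathbf f_0+\frac p{m_n}\mathbf f_n,\qquad \mathbf G_j=\frac{m_j}{m_n}\mathbf f_n-\mathbf 1_{x<x_j}\mathbf f_j .$$

Let $\boldsymbol\ell=\mathbf e_1^\top\mathbf T(0,x)$. If $j=0$ or $x<x_j$, then (4) gives

$$m_n\mathbf G_j=\pm\big[(\boldsymbol\ell\mathbf f_n)\mathbf f_j-(\boldsymbol\ell\mathbf f_j)\mathbf f_n\big].$$

The bracket is the contraction of $\mathbf f_n\wedge\mathbf f_j$ with $\boldsymbol\ell$. For $j\ge1$ this bivector equals $\wedge^2\mathbf T(x,x_j)\,[\mathbf T(x_j,L)\mathbf e_2\wedge\mathbf e_2]$. For $j=0$ it equals $\wedge^2\mathbf T(x,L)[\mathbf e_2\wedge\mathbf e_1]$. In both cases Lemma 1 yields

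$$\|\mathbf D^{-1}m_n\mathbf G_j\|\le Cb^{-1}e^{\Lambda(0,x)b}e^{\Lambda(x,L)b}=Cb^{-1}e^{\Lambda b}.$$

For $j\ge1$ and $x\ge x_j$ the same bound holds directly, because $\Lambda(0,x_j)+\Lambda(x,L)\le\Lambda$. Thus $\|\mathbf G_j\|\le Cb^3$ by (9).

Since $|\Phi|\ge ce^{\Lambda b}$ for $\operatorname{Re}s\ge-1$, the ratio $m_n/\Phi$ is bounded there. On the line, therefore,

$$\|e^{-\tau s}\mathbf K\|\le C\big(e^{\eta\tau}+B(\tau)\big)b^3, \tag{16}$$

where

$$B(\tau)=\max_j\sup_{\operatorname{Re}s=-\eta}|R_j|\le\eta^{-1}\sum_\zeta|c_\zeta| .$$

*Extension to the half-plane.* By (8), $\|e^{-\tau s}\mathbf K\|\le C_\tau e^{Cb}/\min\{1,|\operatorname{Im}s|\}$ for $\operatorname{Re}s>-2\eta$. To remove the denominator, take a real $s_0\ge-\eta$ and multiply by $(s-s_0)^2-\eta^2/4$. This factor has modulus $\eta|\operatorname{Im}s|$ on the circle $|s-s_0|=\eta/2$, and modulus at least $\eta^2/4$ on its vertical diameter. The maximum principle gives $\|e^{-\tau s}\mathbf K\|\le C_\tau e^{Cb}$ for $\operatorname{Re}s\ge-\eta$.

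This growth has order $1/2$. The Phragmén–Lindelöf theorem, applied after division by $(1+s)^{3/2}$, extends (16) to that half-plane.

*Inversion.* Define

$$\mathbf k(x,t)=\frac1{2\pi i}\int_{\operatorname{Re}s=-\eta}e^{st}\frac{\mathbf K(x,s)}{(1+s)^5}\,ds .$$

The kernel is real by conjugate symmetry. By (16), it and its first two time derivatives are $O(e^{-\eta(t+\tau)})$. Moving the contour to the right shows that they vanish for $t\le-\tau$. The properties of $\mathbf K$ show that (13) solves (1) with $w(L,\cdot)=y$. The stated bounds follow, and

$$\mathcal C(\tau)\le C\big(e^{\eta\tau}+B(\tau)\big). \tag{17}$$

∎

**Remark 1.** Theorems 1 and 2 give $\tau_*=\inf\{\tau:\mathcal C(\tau)<\infty\}$. The formula is modular: appending a link adds one set to the maximum defining $d$, so it cannot increase $\tau_*$. If the joint at $x_j$, $1\le j<n$, is locked, then $\alpha_j=0$, and both proofs apply with $\mathcal Z_j$ omitted.

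## V. Dependence on Link Geometry

For two links, write $\kappa_\nu=\xi_\nu/\lambda_1$ and $\zeta_\nu=2\kappa_\nu^2$, so that $\mathcal Z_1=\{\zeta_\nu\}$.

**Lemma 4.** Let $n=2$. There are real constants $c_*\ne0$ and $\psi_*$, depending only on the $\mu_i$ and $\sigma_i$, such that, with $\psi_\nu=\lambda_2\kappa_\nu+\psi_*$,

$$\begin{aligned}m_2(\zeta_\nu)&=(-1)^\nu c_*\kappa_\nu^{-1}e^{\Lambda\kappa_\nu}\big[\sin\psi_\nu+O(e^{-c\nu})\big],\\ p(\zeta_\nu)=\partial_{l_2}m_2(\zeta_\nu)&=(-1)^\nu c_*\gamma_2e^{\Lambda\kappa_\nu}\big[\sin\psi_\nu+\cos\psi_\nu+O(e^{-c\nu})\big],\end{aligned}$$

locally uniformly in $l_2>0$.

*Proof.* By (5) and (6),

$$(F,F',F'',F''')(\xi_\nu)=(-1)^\nu2^{-1/2}e^{\xi_\nu}\big[(0,1,2,2)+O(e^{-c\nu})\big].$$

Across $x_1$, the functions $m,m'$ are continuous, while $m'',m'''$ are multiplied by $\mu_2/\mu_1$. On link 2, put $\xi=\gamma_2\kappa_\nu(x-x_1)$. Then

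$$m=(-1)^\nu\kappa_\nu^{-1}e^{\xi_\nu}\big[f(\xi)+O(e^{\xi-c\nu})\big],$$

and likewise for the $\xi$-derivative. Here $f$ is a fixed solution of $f''''=-4f$ with $f(0)=0$ and $f'(0),f''(0)>0$.

The decaying solutions satisfy $f''+2f'+2f=0$, which fails at $0$. Hence $f=c_*e^\xi\sin(\xi+\psi_*)+O(e^{-\xi})$ with $c_*\ne0$. Evaluation at $\xi=\lambda_2\kappa_\nu$ completes the proof. ∎

### A. Values of the minimal preview

**Theorem 3.** Under Assumption 1, let $n\ge2$ and fix all parameters except $l_n$.

(a) For almost every $l_n$, $\tau_*=0$ and $e^{c/\tau}\le\mathcal C(\tau)\le e^{C/\tau}$ for small $\tau$. The same holds for every arm whose first two links are identical.

(b) If $n=2$, then for every $\tau_0\in[0,\infty]$ the lengths $l_2$ with $\tau_*=\tau_0$ are dense in $(0,\infty)$. Those with $\tau_*=\infty$ contain a dense $G_\delta$ set.

*Proof.* If $\zeta\in\mathcal Z_i$ is nearest to $s$, then for every $j$,

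$$|\zeta-s|\le d(s),\qquad \operatorname{dist}(\zeta,\mathcal Z_j)\le2d(s). \tag{18}$$

(a) It suffices to find $i,j$ with $\operatorname{dist}(\zeta,\mathcal Z_j)\ge e^{-Cb}$ for all $\zeta\in\mathcal Z_i$. Then (18) gives $d(s)\ge e^{-Cb}$, so $\tau_*=0$. The cost bounds follow from (15), (17) and Theorem 1(b).

If the first two links are identical, $\mathcal Z_1$ and $\mathcal Z_2$ correspond to $\kappa=\xi_\nu/\lambda_1$ and $\kappa=\xi_\nu/(2\lambda_1)$. By (6), $|2\xi_\nu-\xi_{\nu'}|>0.7$ for all $\nu,\nu'$, which gives the required separation.

In general, $\mathcal Z_{n-1}$ does not depend on $l_n$. For $\zeta\in\mathcal Z_{n-1}$, the function $f(l_n)=m_n(\zeta)$ is a combination of four exponentials $e^{\beta_kl_n}$ with $|\beta_k|\le Cb$. Fix a compact interval $J\subset(0,\infty)$. The Cauchy data of $f$ have norm at least $e^{-Cb}$ on $J$, as in Lemma 2. On an interval of length $c/b$, the supremum of $|f|$ controls these data up to a power of $b$. Thus $\sup_J|f|\ge e^{-Cb}$.

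The Turán–Nazarov inequality [19] states that, for measurable $U\subset J$ of positive measure,

$$\sup_J|f|\le e^{|J|\max_k|\operatorname{Re}\beta_k|}\,(C|J|/|U|)^3\sup_U|f| .$$

For large $C'$, the set where $|f|<e^{-C'b}$ therefore has measure at most $e^{-b}$. These measures are summable over $\mathcal Z_{n-1}$, and each $f$ has finitely many zeros in $J$. By the Borel–Cantelli lemma, almost every $l_n$ has $|m_n|\ge e^{-Cb}$ on all of $\mathcal Z_{n-1}$, for some $C$. The separation follows from (8).

(b) Let $X_\nu=\{l_2>0:m_2(\zeta_\nu)=0\}$, and fix a compact interval $J\subset(0,\infty)$. By Lemma 4, consecutive points of $X_\nu$ near $J$ are $(1+o(1))\pi/(\gamma_2\kappa_\nu)$ apart, and $|m_2(\zeta_\nu)|=e^{O(\nu)}\operatorname{dist}(l_2,X_\nu)$ on $J$. By (8) and (18),

$$\tau_*=\limsup_{\nu\to\infty}\frac1{\zeta_\nu}\log\frac1{\operatorname{dist}(l_2,X_\nu)}\qquad\text{for }l_2\notin\bigcup_\nu X_\nu, \tag{19}$$

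while $\tau_*=\infty$ on $\bigcup_\nu X_\nu$. Hence $\tau_*=\infty$ on the dense $G_\delta$ set where $\operatorname{dist}(l_2,X_\nu)<e^{-\nu^3}$ infinitely often. The value $0$ is covered by (a).

For $0<\tau_0<\infty$, put $r_\nu=e^{-\tau_0\zeta_\nu}$. The sets $X_1,\dots,X_{\nu_0}$ have $O(\nu_0^2)$ points in $J$. For large $\nu_0$, some closed interval $J_0\subset J$ of length $r_{\nu_0}$ therefore avoids them.

Let $\nu>\nu_0$ be the first index with $\operatorname{dist}(J_0,X_\nu)<r_\nu$. It exists because the gaps of $X_\nu$ tend to zero. These gaps exceed $3r_\nu$, and $4r_\nu\le|J_0|$. So $J_0$ contains a closed interval $J_1$ of length $r_\nu$ on which

$$r_\nu\le\operatorname{dist}(\cdot,X_\nu)\le2r_\nu .$$

Repeat this step from $(J_1,\nu)$. The common point of the nested intervals is at distance at least $r_\nu$ from $X_\nu$ for all $\nu>\nu_0$, and at most $2r_\nu$ infinitely often. By (19), it has $\tau_*=\tau_0$. ∎

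### B. Sharp cost of short preview

**Theorem 4.** Under Assumption 1, let $n=2$.

(a) For arbitrary $\mu_i,\sigma_i,l_1$ and almost every $l_2$,

$$\lim_{\tau\to0}\tau\log\mathcal C(\tau)=\frac{(\lambda_1+2\lambda_2)^2}8 .$$

More precisely, this holds whenever $\lambda_2/\lambda_1$ is irrational, $\mathcal Z_1\cap\mathcal Z_2=\emptyset$, and $\log|\sin\psi_\nu|=o(\nu)$.

(b) For two identical links with $\lambda_1=\lambda_2=\lambda$, the limit is $\lambda^2$.

In both cases the generator (13) attains the limit.

*Proof.* The first two conditions in (a) exclude countably many lengths. The third holds almost everywhere, since Borel–Cantelli gives $|\sin\psi_\nu|\ge\nu^{-2}$ for large $\nu$. Put

$$a=2\Lambda-\lambda_1=\lambda_1+2\lambda_2 .$$

*Upper bound in (a).* Lemma 4 gives $|m_2(\zeta_\nu)|\ge e^{(\Lambda-o(1))\kappa_\nu}$. Lemma 1 and Cauchy's estimate give $|\partial_sm_2|\le Ce^{\Lambda\kappa}$ for $s>0$. Thus $\operatorname{dist}(\zeta_\nu,\mathcal Z_2)\ge e^{-o(\nu)}$, and (18) gives $d(s)\ge e^{-o(\kappa)}$. In particular $\tau_*=0$.

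By (5), $|F(\xi)|\ge ce^\xi\operatorname{dist}(\xi,\{\xi_\nu\})$ for $\xi\ge1$. Hence $|m_1|\ge e^{(\lambda_1-o(1))\kappa}$ on $\mathcal Z_2$. For each $\varepsilon>0$, (14) now yields

$$|c_\zeta|\le C_\varepsilon\zeta^{-1}e^{(a+\varepsilon)\kappa-2\tau\kappa^2}\le C_\varepsilon\zeta^{-1}e^{(a+\varepsilon)^2/(8\tau)} .$$

Summation and (17) give the upper bound.

*A contour estimate.* Let $\tan\theta=\lambda_1/a$ with $0<\theta<\pi/4$. Let $\Gamma$ consist of the rays $s=\eta+2r^2e^{\pm2i\theta}$, $r\ge0$, oriented positively around the positive zeros. On $\Gamma$, $\kappa=re^{\pm i\theta}+O(1)$, and (5) and (8) give

$$|p/(m_1m_2)|\le Cb^9e^{-\lambda_1r(\cos\theta+\sin\theta)} .$$

Since $(a\cos\theta-\lambda_1\sin\theta)^2/\cos2\theta=a^2-\lambda_1^2$, it follows that, as $t\to0^+$,

$$\int_\Gamma\Big|\frac{p\,e^{2\Lambda\kappa-ts}}{m_1m_2}\Big|\,|ds|\le\exp\frac{a^2-\lambda_1^2+o(1)}{8t}. \tag{20}$$

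*A lower bound for every motion.* Let $w$ track $y_0$ with preview $\tau\in(0,1]$, and put $t=\tau+\tau^2$. Fix a small $\varepsilon>0$ and an entire function $P$ with $|P(\kappa)|\le e^{\varepsilon|\operatorname{Im}\kappa|}$. Set

$$g(s)=P(\kappa)\,e^{(2\Lambda-2\varepsilon)\kappa-ts}.$$

For $\operatorname{Re}s>0$, $|g|\le|e^{(2\Lambda-\varepsilon)\kappa-ts}|$. Define

$$\mathcal I=\int_\Gamma\frac{g\,p\,\hat y_0}{m_1m_2}\,ds,\qquad \mathcal S=\sum_\nu\frac{g\,p\,\hat y_0}{m_2\,\partial_sm_1}(\zeta_\nu).$$

Multiply (10) by $g/(m_1m_2)$ and integrate over $\Gamma$. At $\zeta_\nu$, (10) gives $\hat\alpha_2=-p\hat y_0/m_2$, so the residue theorem gives $\int_\Gamma g\hat\alpha_2/m_1\,ds=-2\pi i\mathcal S$. Vertical closing segments midway between the $\zeta_\nu$ contribute nothing in the limit, by (8) and $t>\tau$. Hence

$$\mathcal I-2\pi i\mathcal S=-\int_\Gamma\frac{g\hat\alpha_1}{m_2}\,ds .$$

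On the line $\operatorname{Re}s=\eta$, $2\operatorname{Re}\kappa=b+O(1)$. By (9) and (10), the last integrand is at most $C\|w\|be^{-\varepsilon b/2}$ there. It also decays exponentially on $\Gamma$, and has growth $O(e^{Cb})$ in the two sectors between $\Gamma$ and the line. By Phragmén–Lindelöf it is $O(|s|^{-2})$ in those sectors. The contour may thus be moved to the line, giving

$$|\mathcal I-2\pi i\mathcal S|\le C_\varepsilon\|w\|. \tag{21}$$

*Lower bound in (a).* The function $P$ is chosen to remove the oscillation in $\mathcal S$. By irrationality, there are an integer $N\ge1$ and an odd integer $N'$ such that $\omega=2N\lambda_2-N'\lambda_1$ satisfies $|\omega|<\varepsilon$. Take

$$P(\kappa)=\sin(\omega\kappa+2N\psi_*-N'\pi/4).$$

By (6), $P(\kappa_\nu)=(-1)^\nu\sin2N\psi_\nu+O(e^{-c\nu})$. At $\zeta_\nu$, Lemma 4, the hypothesis on $\sin\psi_\nu$ and (5) give

$$\frac p{m_2}=\gamma_2\kappa_\nu\big[1+\cot\psi_\nu+O(e^{-c\nu})\big],\qquad \partial_sm_1=c_1(-1)^\nu\frac{e^{\lambda_1\kappa_\nu}}{\kappa_\nu^2}\big[1+O(e^{-c\nu})\big],$$

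with $c_1>0$. Therefore, for a constant $c_2>0$,

$$\mathcal S=c_2\sum_\nu W(\kappa_\nu)\big[(1+\cot\psi_\nu)\sin2N\psi_\nu+O(e^{-c\nu})\big],\qquad W(\kappa)=\frac{\kappa^3e^{(a-2\varepsilon)\kappa-2t\kappa^2}}{(1+2\kappa^2)^7}.$$

The bracket does not depend on $t$, and

$$(1+\cot\psi)\sin2N\psi=1+2\sum_{k=1}^{N-1}\cos2k\psi+\cos2N\psi+\sin2N\psi .$$

Up to summable errors, $\psi_\nu$ is an arithmetic progression with step $\pi\lambda_2/\lambda_1$. By irrationality, the bracket is $1$ plus a sequence with bounded partial sums.

The function $W$ has a bounded number of critical points, because its logarithmic derivative is rational of fixed degree. Summation by parts thus gives

$$\mathcal S=c_2\sum_\nu W(\kappa_\nu)+O(\max W).$$

As $t\to0$, the maximum occurs at $\kappa=(a-2\varepsilon)/(4t)+O(1)$, and at least $ct^{-1/2}$ terms are comparable to it. The positive sum therefore dominates the error, and

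$$\mathcal S=\exp\frac{(a-2\varepsilon)^2+o(1)}{8t}.$$

For small $\varepsilon$, (20) shows that $\mathcal I=o(\mathcal S)$. Now apply (21), and let $\tau\to0$ and then $\varepsilon\to0$.

*Upper bound in (b).* Here $a=3\lambda$, and $\tau_*=0$ by Theorem 3. Formula (5) applies along the whole arm. Since $\tan\xi_\nu=-\tanh\xi_\nu$,

$$p(\zeta_\nu)=\cosh2\xi_\nu\cos2\xi_\nu=1,\qquad |m_2\,\partial_sm_1|(\zeta_\nu)\ge c\kappa_\nu^{-3}e^{3\lambda\kappa_\nu}. \tag{22}$$

For $\operatorname{Re}s=-\eta$, $R_1(s)$ is the sum of the residues on $\mathcal Z_2$ of

$$z\mapsto-\frac{p(z)\Phi(z)e^{-\tau z}}{m_1(z)m_2(z)(s-z)} .$$

It therefore equals $(2\pi i)^{-1}$ times the integral over $\Gamma$, minus the residues on $\mathcal Z_1$. The contour is closed as before, since the zeros are separated. By (20), the integral is at most $\exp[(8\lambda^2+o(1))/(8\tau)]$. By (22), the residues on $\mathcal Z_1$ total at most

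$$C\sum_\nu\kappa_\nu^3e^{\lambda\kappa_\nu-2\tau\kappa_\nu^2}=\exp\frac{\lambda^2+o(1)}{8\tau}.$$

The upper bound follows from (17).

*Lower bound in (b).* Take $P(\kappa)=e^{-i\varepsilon\kappa}$. By (22), $|\mathcal S|\le\exp[(\lambda^2+o(1))/(8t)]$.

By (5), as $|\kappa|\to\infty$ in closed subsectors of $0<\pm\arg\kappa<\pi/4$, the integrand of $\mathcal I$ is

$$c_\pm\kappa^{-11}(1+o(1))\,e^{z_\pm\kappa-2t\kappa^2}d\kappa,\qquad z_\pm=3\lambda-2\varepsilon+i(\pm\lambda-\varepsilon).$$

Here $c_\pm\ne0$, and the $o(1)$ term does not depend on $t$. Each half of $\Gamma$ may be deformed, without crossing a pole, into a fixed bounded arc followed by the ray $\arg\kappa=\arg z_\pm$.

That ray passes through $z_\pm/(4t)$, and the exponent equals $z_\pm^2/(8t)-2t(\kappa-z_\pm/(4t))^2$. Evaluating the Gaussian integrals shows that the two halves have moduli $\exp[(\operatorname{Re}z_\pm^2+o(1))/(8t)]$. For small $\varepsilon$,

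$$\operatorname{Re}z_+^2>\max\{\operatorname{Re}z_-^2,\ \lambda^2\},$$

so the upper half dominates the left side of (21). Finally, $\operatorname{Re}z_+^2\to8\lambda^2$ as $\varepsilon\to0$. ∎

## VI. Results and Discussion

Table I collects the conclusions under Assumption 1. Zero preview fails in every row.

**Table I.** Minimal preview and cost as $\tau\to0$.

| Arm | $\tau_*$ | $\tau\log\mathcal C(\tau)$ |
|---|---|---|
| One joint | $\infty$ | infinite |
| $n\ge2$, almost every $l_n$ | $0$ | between positive constants |
| $n=2$, almost every $l_2$ | $0$ | tends to $(\lambda_1+2\lambda_2)^2/8$ |
| Two identical links | $0$ | tends to $\lambda_1^2$ |
| $n=2$, a dense set of $l_2$ | any prescribed value in $(0,\infty]$ | infinite for $\tau<\tau_*$ |

*Instantaneous compensation.* The correction in [1] uses present values of the target and the deflection, so it has zero preview. By Theorem 1(b), no rule of this kind gives both exact tracking and a bounded motion for all references in the present model, however the redundancy is resolved. For $\tau>\tau_*$, (13) supplies reference twists $(\dot w'(x_{i-1}^+),\dot w(x_{i-1}))$ that are bounded together with their derivatives. The general model of [1] also admits a force at the tip, to which the obstruction does not apply.

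*A two-link example.* The arm simulated in [1] has a two-axis base joint and a one-axis elbow. When both links are treated as flexible and idealized as in Assumption 1, its two bending planes behave differently.

In the plane where the elbow cannot turn, Remark 1 gives $\tau_*=\infty$. In the other plane, every positive preview suffices for almost every $l_2$. Take $E=2.1\times10^{11}$ Pa, $\rho=7800$ kg/m³, $l_1=1.2$ m and $l_2$ near $1$ m, and suppose that this plane bends the 10 mm side. Then $(\lambda_1+2\lambda_2)^2/8\approx85$ ms is the time constant in the asymptotic cost.

## VII. Conclusion

The preview threshold for exact deflection compensation has been determined for a linearized, joint-actuated Euler–Bernoulli chain with a free tip and any number of links. For almost every geometry, one redundant joint replaces the infinite preview of stable inversion by an arbitrarily short one. It never removes the need for preview. For two links, both the threshold and the exponential cost depend on the arithmetic of the link lengths.

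Several questions remain open. The case $\tau=\tau_*>0$ is not decided here, nor is the exact cost for $n\ge3$ or for two unequal links with rational $\lambda_2/\lambda_1$. The generator is a feedforward law for exactly known parameters, and its robustness has not been studied. Payloads, damping, bent postures and nonlinear spatial motion lie outside the model treated.
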